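# How Far Out of the Box? The Rounding Radius of Hybrid SAT Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous methods for hybrid SAT search for a common zero of the Walsh-Fourier expansions of the constraints. Inside the box $[-1,1]^n$, every such zero rounds to a solution. On all of $\mathbb R^n$, this can fail unless a penalty term is added. In this paper, we ask how far the box can be enlarged before it fails, and call the answer the *rounding radius* of a constraint. We prove that the radius is either infinite or at most $3$, whatever the arity. We determine it exactly for every at-least and at-most cardinality constraint. For majority on $k$ variables it is $1+(2j_0^2+o(1))/k^2$, where $j_0$ is the first positive zero of the Bessel function $J_0$. We also bound the radius of pseudo-Boolean constraints and characterize the families of unate constraints that tolerate a fixed enlargement. Finally, we show that adding two implied constraints makes a cardinality constraint sound on all of $\mathbb R^n$ with no penalty.

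## 1 Introduction

Many applications of Boolean satisfiability (SAT) combine clauses with XOR, not-all-equal (NAE), cardinality and pseudo-Boolean constraints. Continuous optimization treats such *hybrid* formulas uniformly. Following early work on clauses [7], FourierSAT [9] replaces each constraint by a multilinear polynomial and optimizes over $[-1,1]^n$. Later work has studied parallel implementations [2, 4] and the behavior of gradient descent [8].

Zhang, Wu Fung, Kyrillidis, Osher and Vardi [14] removed the box. They square the polynomials and add a penalty that vanishes only at Boolean points. The penalty can be dropped when the constraints are *rounding-friendly*, meaning that all their real zeros round to satisfying assignments. The revised version of [14] shows that these are exactly the constraints whose violations form an empty or affine set. In their experiments on clauses and XORs, dropping the penalty and leaving the box both helped.

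However, most cardinality and pseudo-Boolean constraints are not rounding-friendly. For them, the known results cover only two extremes: the unit box is safe, and the whole space is not. This leaves open how much room there is in between. To our knowledge, that question has not been studied.

**Contribution.** We define the rounding radius $R(c)$ of a constraint $c$ and show that it is the threshold for penalty-free soundness on $[-R,R]^n$. Our main results are as follows.

1. A finite rounding radius is at most $3$. We also find the smallest radius at each arity.
2. The radius of a cardinality constraint is given by the first positive root of an explicit polynomial.
3. A pseudo-Boolean constraint with $k$ interacting variables has radius $1+O(1/k)$. A family of unate constraints tolerates a fixed enlargement exactly when each variable interacts with boundedly many others.
4. Two implied constraints remove all spurious real zeros of a cardinality constraint.

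The analysis is related to zero-free regions of independence polynomials of graphs [11] and hypergraphs [1, 6]. Those results concern a polynomial expanded around the empty set, whereas rounding requires positivity around every violating assignment. We borrow the style of induction used in that literature [5, 11]. We also use the Grace–Walsh–Szegő theorem, which Choe et al. [3] applied to the independent-set polynomial of a uniform matroid in a different region.

## 2 Notation and Preliminaries

### 2.1 Boolean Constraints

We write $-1$ for `True` and $+1$ for `False`. A constraint $c$ on $k$ distinct variables is described by its set of violations $V(c)\subseteq\{\pm1\}^k$. A formula is a conjunction of constraints. A nonempty subset of $\{\pm1\}^k$ is *affine* if it is the solution set of a system of parity equations. A *subcube* is obtained by fixing some coordinates. The map $\operatorname{sgn}$ rounds negative coordinates to $-1$ and all others to $+1$.

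### 2.2 Walsh-Fourier Expansions

The Walsh-Fourier expansion [10] of the violation indicator of $c$ is
$$\mathtt{FE}_c(x)=\sum_{u\in V(c)}\prod_{i=1}^k\frac{1+u_ix_i}{2}.$$
It is multilinear, so its minimum on a box is attained at a vertex. For a formula with constraint set $C$, the penalty-free square formulation of [14] is
$$F_C(x)=\sum_{c\in C}\mathtt{FE}_c(x)^2 .$$
Our results concern zeros, so they apply equally to the absolute-value formulation.

**Theorem 1** ([14, Corollary 18]). *Every real zero of $\mathtt{FE}_c$ rounds to a satisfying assignment of $c$ iff $V(c)$ is empty or affine.*

## 3 Formulations of SAT on an Enlarged Box

This section defines the rounding radius and reduces it to a positivity question. Proofs of all results are in the appendix.

### 3.1 The rounding radius

**Definition 2** (Rounding radius). The *rounding radius* $R(c)\in[1,\infty]$ is the supremum of all $R\ge1$ such that $\operatorname{sgn}(l)$ satisfies $c$ whenever $l\in[-R,R]^k$ and $\mathtt{FE}_c(l)=0$. The *margin* of $c$ is
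$$\rho(c)=\frac{R(c)-1}{R(c)+1},$$
with $\rho(c)=1$ when $R(c)=\infty$.

Negating variables changes neither quantity. For small margins, $R(c)\approx1+2\rho(c)$. The definition uses sign rounding, but for hybrid formulas no other decoding rule can do better.

**Proposition 3** (Soundness). *If $1\le R<R(c)$ for all $c\in C$, then the formula is satisfiable iff $F_C$ has a zero in $[-R,R]^n$, and every such zero rounds to a solution. If $R>R(c)$, then some unsatisfiable formula, consisting of $c$ and XOR constraints, has a zero of $F_C$ in $[-R,R]^n$.*

### 3.2 A positivity criterion

Fix $v\in V(c)$. On the closed orthant of $v$, put $t_i=(1-v_ix_i)/(1+v_ix_i)$. Then
$$\mathtt{FE}_c(x)=P_v(t)\prod_i\frac{1+v_ix_i}{2},\qquad P_v(t)=\sum_{u\in V(c)}\ \prod_{i:\,u_i\ne v_i}t_i. \tag{1}$$
The factors $(1+v_ix_i)/2$ are positive. With $\rho=(R-1)/(R+1)$, the condition $0\le v_ix_i\le R$ becomes $-\rho\le t_i\le1$.

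**Lemma 4.** *Let $0\le\rho<1$. Then $\rho<\rho(c)$ iff $P_v>0$ on $[-\rho,1]^k$ for every $v\in V(c)$. Moreover, if $R>R(c)$, then $\mathtt{FE}_c$ has a zero in $[-R,R]^k$ that has no zero coordinate and rounds to a violation.*

**Corollary 5** (Counting test). *Fixing variables cannot decrease the margin. If a subcube splits along one coordinate into halves containing $n_0\ge1$ and $n_1\ge1$ violations, then $\rho(c)\le n_0/n_1$.*

**Example 6.** For $x_1\wedge x_2$, the polynomials $P_v$ are $1+t_1+t_2$ and, up to symmetry, $1+t_1+t_1t_2$. Both have minimum $1-2\rho$ on $[-\rho,1]^2$. Hence the margin is $1/2$ and the radius is $3$. The point $(-3,0)$ is a spurious zero.

## 4 The Rounding Radius: How Large Can It Be?

### 4.1 General constraints

One might expect constraints that are nearly affine to have large finite radii. This does not happen.

**Theorem 7** (Gap). *Every constraint $c$ on $k\ge2$ variables satisfies either $R(c)=\infty$ or*
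$$\frac{2^{k-1}+1}{2^{k-1}-1}\le R(c)\le3 .$$
*The lower bound is attained by $x_1\wedge(x_2\vee\dots\vee x_k)$, and the upper bound by $(x_1\wedge x_2)\vee x_3\vee\dots\vee x_k$.*

Thus a constraint that is safe on one box of radius greater than $3$ is safe everywhere.

### 4.2 Cardinality constraints

For $d,m\ge1$, let $\mathtt{CARD}_{d,m}$ require at least $d+1$ of $k=d+m$ literals to be true. Up to negation of literals, this covers all nonconstant at-least and at-most constraints other than clauses. Define
$$Q_{d,m}(y)=\sum_{j=0}^d(-y)^j\binom dj\sum_{i=0}^j\binom mi .$$

**Theorem 8** (Exact radius). *The margin of $\mathtt{CARD}_{d,m}$ is the smallest positive root $r$ of $Q_{d,m}$. It satisfies*
$$\frac1{d(m+1)}\le r\le\min\Big\{\frac1{d+m},\ \frac2{d(m+1)}\Big\}.$$
*As $\min(d,m)\to\infty$,*
$$R(\mathtt{CARD}_{d,m})=1+\frac{j_0^2+o(1)}{2dm},$$
*where $j_0=2.4048\ldots$ is the first positive zero of $J_0$.*

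At the critical point, $d$ literals overshoot the value `True` and the other $m$ are at $0$. The main work is to show that no other point fails earlier. Table 1 gives examples.

| Constraint | Rounding radius |
|---|---|
| at least $2$ of $k$ | $(k+1)/(k-1)$ |
| all of $k$ | $2^{k/(k-1)}-1$ |
| at least $3$ of $5$ | $4/3$ |
| at least $5$ of $10$ | $1.093\ldots$ |
| at least $30$ of $60$ | less than $1.005$ |
| majority of $k$ | $1+(11.566\ldots+o(1))/k^2$ |

**Table 1.** Radii of cardinality constraints. The fourth and fifth occur in the benchmarks of [14].

For cardinality constraints, the XORs in Proposition 3 are not needed.

**Corollary 9.** *The penalty-free reduction on $[-R,R]^n$ is sound for all formulas made of $\mathtt{CARD}_{d,m}$ constraints iff $R<R(\mathtt{CARD}_{d,m})$.*

### 4.3 Pseudo-Boolean and unate constraints

We next ask which long constraints avoid this shrinking of the radius.

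**Definition 10** (Interaction). A constraint is *unate* if it becomes monotone after some variables are negated. Its *minterms* are the minimal sets of literals whose truth forces it to hold. Two variables *interact* if they occur in a common minterm. We write $\Delta(c)$ for one plus the maximum degree of the interaction graph.

A pseudo-Boolean constraint $\sum_iw_i\ell_i\ge W$, with positive weights and literals counted as $0$ or $1$, is unate. No choice of weights keeps its radius large.

**Theorem 11.** *Let $c$ be a pseudo-Boolean constraint in which exactly $k\ge2$ variables interact with some other variable. Then*
$$2^{1-k}\le\rho(c)\le3/k .$$

The lower bound is attained by $(k-1)\ell_1+\ell_2+\dots+\ell_k\ge k$. The constraint "at least $2$ of $k$" has margin $1/k$, so the upper bound is tight up to the factor $3$.

For general unate constraints, the relevant parameter is $\Delta$, and the arity plays no role.

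**Theorem 12** (Locality). *Let $c$ be unate, with $\Delta=\Delta(c)\ge2$ and $\rho=\rho(c)$. Then*
$$\rho>2^{-\Delta-1}\Delta^{-6}\qquad\text{and}\qquad\Delta\le(12/\rho)^{1/\rho}.$$
*In particular, $\rho=O(\log\log\Delta/\log\Delta)$ as $\Delta\to\infty$. There are unate families with $\Delta\to\infty$ for which $\rho=2^{1-\Delta}$, and others for which $\rho=\Omega(1/\log\Delta)$.*

A nonconstant unate constraint with $\Delta=1$ is a clause and has infinite radius. Theorem 12 therefore gives a classification.

**Corollary 13.** *A family of unate constraints has $\inf_cR(c)>1$ iff both the size of minterms and the number of minterms containing any one variable are bounded over the family.*

## 5 Cardinality Constraints: Can the Penalty Be Avoided?

Theorem 8 treats a cardinality constraint as a single polynomial. As noted in [14], other constraints in a formula may exclude its spurious zeros. We show that two implied constraints always exclude all of them.

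Fix literals on $k$ distinct variables, and let $c_j$ require at least $j$ of them to be true. In particular, $\mathtt{FE}_{c_0}=0$.

**Theorem 14** (Repair). *Let $2\le s\le k$. The expansions of $c_s$, $c_{s-1}$ and $c_{s-2}$ all vanish at $l\in\mathbb R^k$ iff at least $s$ literals take the value $-1$ exactly at $l$.*

Consequently, every formula made of OR, XOR, NAE and cardinality constraints has an equivalent formula whose penalty-free formulation is sound on all of $\mathbb R^n$. The new formula has the same variables and at most three times as many constraints.

**Example 15.** For $s\ge3$, adding only $c_{s-1}$ is not enough. Set $s-3$ literals to $-1$, set $k-s$ literals to $+1$, and give the remaining three the values $(1/2,5,5)$. The expansions of $c_s$ and $c_{s-1}$ both vanish, but rounding makes only $s-3$ literals true.

## 6 Conclusion and Future Directions

We have measured how far penalty-free hybrid SAT solving can leave the box. The radius of a constraint is infinite or at most $3$, and for long cardinality constraints it is very close to $1$. Two implied constraints remove the latter restriction entirely.

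These results concern soundness, and we make no claim about running time. Redundant constraints can hinder continuous search [4], so Theorem 14 should be compared with penalties experimentally. It remains open to extend Corollary 13 beyond unate constraints, and to decide whether the factor $\log\log\Delta$ in Theorem 12 is needed.

## A Proofs

Each statement is recalled briefly before its proof.

### A.1 Proofs of Lemma 4 and Corollary 5

**Lemma 4 (restated).** *We have $\rho<\rho(c)$ iff all $P_v$ are positive on $[-\rho,1]^k$. Beyond the radius, there is a spurious zero with no zero coordinate.*

*Proof.* If all $P_v$ are positive on $[-\rho,1]^k$, then by compactness they stay positive for a slightly larger $\rho$. By (1), $\rho<\rho(c)$.

Conversely, suppose $P_v(t)\le0$ for some $t\in[-\rho,1]^k$, and let $\rho<\rho'<1$. Consider the face of $[-\rho',1]^k$ obtained by fixing the coordinates where $t_i=1$. The point $t$ lies in its relative interior. Also, $P_v$ is not identically zero on this face, since $P_v\ge1$ on $[0,1]^k$. By multilinearity, $P_v(t)$ is an average of the values at the vertices of the face, with all weights positive. So one of those values is negative.

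By continuity, $P_v$ is negative somewhere in $(-\rho',1)^k$. Since $P_v(0)=1$, it has a zero in this open cube. By (1), this gives a zero $l$ of $\mathtt{FE}_c$ with $0<v_il_i<(1+\rho')/(1-\rho')$ for all $i$. Letting $\rho'\downarrow\rho$ gives $\rho(c)\le\rho$.

For the last assertion, apply this argument at $\rho=\rho(c)$, where positivity fails by the first paragraph. ∎

**Corollary 5 (restated).** *Restrictions do not decrease the margin, and $\rho(c)\le n_0/n_1$.*

*Proof.* Setting $t_i=0$ in $P_v$ gives the corresponding polynomial of the restriction $x_i=v_i$. This proves the first claim.

For the second, assume $n_0<n_1$ and take a violation $v$ in the first half. Set $t_i=0$ on the fixed coordinates, $t_i=-n_0/n_1$ on the splitting coordinate, and $t_i=1$ elsewhere. Then $P_v(t)=0$, and Lemma 4 applies. ∎

### A.2 Proof of Proposition 3

**Proposition 3 (restated).** *The penalty-free reduction is sound below the radius. With XOR constraints present, it is unsound above the radius.*

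*Proof.* The first part follows from Definition 2, since every Boolean solution is a zero of $F_C$.

Let $R>R(c)$. Take the zero $l$ given by Lemma 4, and put $v=\operatorname{sgn}(l)$. For an even $N$, add new variables and the XOR constraints whose zero sets are
$$x_iy_{i1}\cdots y_{iN}=v_i,\qquad y_{ij}z_i=1\qquad(i\le k,\ j\le N).$$
Over $\{\pm1\}$ these force $x=v$, which violates $c$. Over the reals, all expansions vanish at $x=l$, $y_{ij}=|l_i|^{-1/N}$, $z_i=|l_i|^{1/N}$. Since $R>1$, this point lies in the box for large $N$. ∎

### A.3 Proof of Theorem 7

**Theorem 7 (restated).** *If $R(c)<\infty$, then $2^{1-k}\le\rho(c)\le1/2$. Both bounds are attained.*

*Proof.* **Upper bound.** By Theorem 1, $V(c)$ is neither empty nor affine. Choose a subcube $K$ of least dimension such that $W=V(c)\cap K$ is neither empty nor affine. Let $\mu$ be uniform on $W$. Put $\chi_S(u)=\prod_{i\in S}u_i$ and $b_S=\mathbb E_\mu\chi_S$, so that
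$$\mu(u)=2^{-k}\sum_Sb_S\chi_S(u).$$

Suppose all $b_S$ lie in $\{0,\pm1\}$. Then $\mu(u)>0$ for every $u$ that satisfies all parity equations valid on $W$, so $W$ is affine. This is a contradiction.

Hence we may choose an inclusion-minimal $S$ with $0<|b_S|<1$. Let $\emptyset\ne T\subsetneq S$. If $|b_T|=1$, then $|b_{S\setminus T}|=|b_S|$, contradicting minimality. So $b_T=0$, and the marginal of $\mu$ on $S$ is $2^{-|S|}(1+b_S\chi_S)$. This is positive everywhere, so all coordinates of $S$ are free in $K$.

Within $K$, fix all but one coordinate of $S$ and split along the last one. The violation counts of the two halves are positive, and they are in the ratio $(1+|b_S|):(1-|b_S|)$. By the choice of $K$, the violations in each half form an affine set. The counts are therefore distinct powers of two, and Corollary 5 gives $\rho(c)\le1/2$.

**Lower bound.** At a vertex of $[-\rho,1]^k$, at most $2^{k-1}$ monomials of $P_v$ are negative, and each is at least $-\rho$. The constant term is $1$. So $P_v\ge1-2^{k-1}\rho$, and Lemma 4 gives $\rho(c)\ge2^{1-k}$.

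**Sharpness.** Splitting $x_1\wedge(x_2\vee\dots\vee x_k)$ along $x_1$ gives the counts $1$ and $2^{k-1}$. The constraint $(x_1\wedge x_2)\vee x_3\vee\dots\vee x_k$ has the same polynomials $P_v$ as Example 6. ∎

### A.4 Proofs of Theorem 8 and Corollary 9

Assume all literals are positive. Put $p_i=(1-x_i)/2$ and $q_i=1-p_i$, and define
$$g(z)=\prod_i(q_i+p_iz)=\sum_jA_jz^j,\qquad T_j=\sum_{i\le j}A_i .$$
The expansion of $\mathtt{CARD}_{d,m}$ is $T_d$. If $A_j^{(i)}$ denotes the coefficient formed without coordinate $i$, then
$$\partial T_j/\partial p_i=-A_j^{(i)}. \tag{2}$$

For $0<\rho<1$, let $\delta=\rho/(1-\rho)$. The box corresponding to $\rho$ is $-\delta\le p_i\le1+\delta$. Call a coordinate *high* if it ranges over $[1/2,1+\delta]$ and *low* if it ranges over $[-\delta,1/2]$. At the endpoints $1+\delta$, $-\delta$ and $1/2$, the factor $q_i+p_iz$ equals, respectively,
$$(1+\delta)(z-\rho),\qquad(1+\delta)(1-\rho z),\qquad(1+z)/2 .$$
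We will use the following *midpoint rule*: the value of a multilinear function at $p_i=1/2$ is the average of its values at $p_i=-\delta$ and $p_i=1+\delta$.

We also need the polynomials
$$L_{a,b}(y)=\sum_j\binom aj\binom bj(-y)^j .$$
For $1\le a\le b$, we have $L_{a,b}(y)=(1+y)^aP_a^{(0,b-a)}\big(\tfrac{1-y}{1+y}\big)$, where the Jacobi polynomial $P_a^{(0,b-a)}$ has all its roots in $(-1,1)$ [13, (4.3.2) and Theorem 3.3.1]. Hence for $a,b\ge1$, all roots $y_i$ of $L_{a,b}=L_{b,a}$ are real and positive. Let $\sigma_{a,b}$ be the smallest. The coefficients of $y$ and $y^2$ give
$$\frac1{\sigma_{a,b}}\ge\frac{\sum_iy_i^{-2}}{\sum_iy_i^{-1}}=\frac{ab+a+b-1}{2}. \tag{3}$$
In particular, $\sigma_{a,b}\le1$. Put $\sigma_{a,b}=1$ if $ab=0$.

Finally, we use the **Grace–Walsh–Szegő theorem** [3, Theorem 2.12]. If $\Phi$ is a symmetric multilinear polynomial and $t_1,\dots,t_b$ lie in a closed complex half-plane, then $\Phi(t_1,\dots,t_b)=\Phi(y,\dots,y)$ for some $y$ in that half-plane.

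**Lemma 16.** *Let $0<\rho<\sigma_{a,b}$. With $a$ high and $b$ low coordinates, $A_a>0$. Moreover, $\sigma_{a,b}\le\min\{\sigma_{a-1,b},\sigma_{a,b-1}\}$ for $a,b\ge1$.*

*Proof.* If $ab=0$, then $A_a$ is a product of positive numbers. Otherwise, it suffices to check the vertices. Let $H(i,j)$ be the value of $A_a$ when $i\le a$ coordinates equal $1+\delta$, $j\le b$ coordinates equal $-\delta$, and the rest equal $1/2$. For $i<a$ and $j<b$, the midpoint rule gives
$$H(i,j)=\tfrac12H(i+1,j)+\tfrac12H(i,j+1).$$
So we may assume $i=a$ or $j=b$. The substitution $p\mapsto1-p$ exchanges the two cases together with $a$ and $b$, so assume $i=a$.

Then $A_a$ is a positive multiple of
$$\Phi(t)=\sum_h\binom ah(-\rho)^he_h(t).$$
Here $e_h$ is the elementary symmetric polynomial, and $t\in[-\rho,1]^b$ lists the ratios $p/q$ of the low coordinates. The diagonal $\Phi(y,\dots,y)=L_{a,b}(\rho y)$ has no zero with $\operatorname{Re}y\le1$. By Grace–Walsh–Szegő, $\Phi$ has no zero on $[-\rho,1]^b$. Since $\Phi(0)=1$, it is positive there.

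For the last claim, set one high coordinate to $1$, the other high coordinates to $1+\delta$, and the low coordinates to $1/2$. This shows $L_{a-1,b}(\rho)>0$ for all $\rho<\sigma_{a,b}$. The other inequality follows by symmetry. ∎

**Theorem 8 (restated).** *The margin of $\mathtt{CARD}_{d,m}$ is the first positive root $r$ of $Q_{d,m}$, which obeys the stated bounds and asymptotics.*

*Proof.* Let $p^*$ have $d$ coordinates equal to $1+\delta$ and $m$ equal to $1/2$. Expanding $g$ gives
$$T_d(p^*)=2^{-m}(1+\delta)^dQ_{d,m}(\rho),\qquad A_d(p^*)=2^{-m}(1+\delta)^dL_{d,m}(\rho). \tag{4}$$

**Step 1: $r$ exists and $r\le\sigma_{d,m}$.** Let $0<\rho<\sigma_{d,m}$. When the first $d$ coordinates equal $1$ and the others equal $1/2$, we have $T_{d-1}=0$. Raise the first $d$ coordinates to $1+\delta$. By (2) and Lemma 16 for $(d-1,m)$, this strictly decreases $T_{d-1}$. Hence $T_d(p^*)<A_d(p^*)$, that is, $Q_{d,m}(\rho)<L_{d,m}(\rho)$. By continuity $Q_{d,m}(\sigma_{d,m})\le0$, while $Q_{d,m}(0)=1$.

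**Step 2: bounds on $r$.** Step 1 and (3) give $r\le2/(d(m+1))$. The absolute ratio of consecutive terms of $Q_{d,m}(y)$ is at most $d(m+1)y$. The alternating sum is therefore positive for $0\le y<1/(d(m+1))$, which proves the lower bound.

For $r\le1/k$, there are four cases.

- If $d=1$, then $Q_{1,m}(y)=1-ky$.
- If $m=1$, then $Q_{d,1}(y)=2(1-y)^d-1$. This is at most $0$ at $y=1/(d+1)$, because $(1+1/d)^d\ge2$.
- If $d=m=2$, then $Q_{2,2}(1/4)=-1/4$.
- Otherwise $(d-1)(m-1)\ge2$, and (3) gives $1/\sigma_{d,m}\ge d+m$.

**Step 3: positivity below $r$.** Let $0<\rho<r$. Consider a vertex with $a\le d$ coordinates equal to $1+\delta$, with $b$ equal to $-\delta$, and with the rest equal to $1/2$. We must show $T_d>0$. By repeated use of the midpoint rule, we may assume $a=d$ or $a+b=k$.

Suppose $a=d$. By (2) and Lemma 16 for $(d,m-1)$, the function $T_d$ is decreasing in each of the $m$ low coordinates. So $T_d\ge T_d(p^*)>0$ by (4).

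Suppose $a+b=k$. Then
$$g(z)=(1+\delta)^kz^a(1-\rho/z)^a(1-\rho z)^b=(1+\delta)^k\sum_{j\in\mathbb Z}(-1)^j\pi_jz^{a+j},$$
where, for $j\ge0$,
$$\pi_j=\sum_i\binom ai\binom b{i+j}\rho^{2i+j},\qquad\pi_{-j}=\sum_i\binom a{i+j}\binom bi\rho^{2i+j}.$$
Termwise comparison gives $\pi_{j+1}\le b\rho\,\pi_j$ and $\pi_{-j-1}\le a\rho\,\pi_{-j}$. By Step 2, $k\rho<1$, so the $\pi_j$ decrease on both sides of $j=0$. Since $d-a\ge0$,
$$(1+\delta)^{-k}T_d=\sum_{j\le d-a}(-1)^j\pi_j\ge\pi_0-\pi_1-\pi_{-1}\ge(1-k\rho)\pi_0>0 .$$

By Lemma 4, the margin is at least $r$. At $\rho=r$, equation (4) gives a zero in the closed orthant of a violation. So the margin equals $r$.

**Step 4: asymptotics.** As $\min(d,m)\to\infty$, the coefficient of $y^j$ in $Q_{d,m}(y/(dm))$ tends to $(-1)^j/(j!)^2$. Its absolute value is at most $2^j/j!$. These polynomials therefore converge locally uniformly to $J_0(2\sqrt y)$. The limit is positive on $[0,j_0^2/4)$ and changes sign at $j_0^2/4$. Hence $dm\,r\to j_0^2/4$, and $R-1=2r/(1-r)$ gives the claim. ∎

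**Corollary 9 (restated).** *The radius is the exact soundness threshold for formulas made of $\mathtt{CARD}_{d,m}$ constraints.*

*Proof.* Below the radius, use Proposition 3. For the converse, impose $\mathtt{CARD}_{d,m}$ on $(y_1,\dots,y_d,\pm z_1,\dots,\pm z_m)$ for all $2^m$ choices of signs. Every Boolean assignment falsifies all the $z$-literals in one of these constraints, so the formula is unsatisfiable. By (4), all expansions vanish at $y_i=-R(\mathtt{CARD}_{d,m})$, $z=0$. ∎

### A.5 Proof of Theorem 11

In this subsection and the next, $c$ is monotone and nonconstant, and $B=1/\rho(c)$. We identify an assignment with its set of true variables and call the violations *faces*. Subsets of faces are faces, and the minterms are the minimal non-faces. We write $G+i$ for $G\cup\{i\}$ and $G-i$ for $G\setminus\{i\}$.

Say that $i$ *blocks $j$ over $G$* if $G+i$ and $G+j$ are faces but $G+i+j$ is not.

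**Lemma 17.** *Every minterm has size at most $B$. Over a fixed set $G$, a variable blocks at most $B-1$ others.*

*Proof.* Set all variables outside a minterm $M$ to false. What remains is an AND, so if $|M|\ge2$, Corollary 5 and Theorem 8 give $\rho(c)\le1/|M|$. The case $|M|=1$ is trivial.

Let $U\ne\emptyset$ be the set blocked by $i$ over $G$. Consider the subcube in which $G$ is true, $U+i$ is free, and all other variables are false. It contains one face with $i$ and at least $1+|U|$ faces without $i$. Apply Corollary 5. ∎

**Theorem 11 (restated).** *A pseudo-Boolean constraint with $k\ge2$ interacting variables has $2^{1-k}\le\rho(c)\le3/k$.*

*Proof.* A variable that is itself a minterm occurs in no $P_v$. A variable in no minterm contributes a factor $1+t_i>0$. Setting both kinds to false leaves the margin unchanged. So we may assume that there are exactly $k$ variables, that each is in a minterm, and that each singleton is a face. The lower bound now follows from Theorem 7.

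Let $e$ be a lightest variable, let $M$ be a minterm containing it, and let $h$ be a heaviest element of $M-e$. Partition the variables outside $M$ into
$$L=\{j\notin M:w_j\le w_h\},\qquad H=\{j\notin M:w_j>w_h\}.$$

Every $j\in L$ has $w_e\le w_j\le w_h$, so $h$ blocks $j$ over $M\setminus\{e,h\}$. Hence $|L|\le B$.

If $H\ne\emptyset$, let $i$ be a heaviest element of $H$. Choose a maximal $G\subseteq M$ such that $G+i$ is a face. Since $G\ne M$, there is an $f\in M\setminus G$ for which $G+i+f$ is not a face. Every $j\in H-i$ has $w_f\le w_j\le w_i$, so $i$ blocks $j$ over $G$. Hence $|H|\le B$.

Thus $k=|M|+|L|+|H|\le3B$. ∎

### A.6 Proof of Theorem 12

**Theorem 12 (restated).** *We have $\Delta\le(12B)^B$ and $\rho(c)>2^{-\Delta-1}\Delta^{-6}$. Margins $2^{1-\Delta}$ and $\Omega(1/\log\Delta)$ both occur.*

*Proof.* **Part 1: the bound on $\Delta$.** We double count, in the spirit of Simon's bound on the number of variables of a low-sensitivity function [12]. The distribution we use is a random greedy face.

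Start with $X=\emptyset$. In continuous time, add each $y\notin X$ for which $X+y$ is a face at rate $1$. Stop at time $1/B$. Note that $B\ge2$ by Lemma 17.

Suppose $i$ and $j$ lie in a common minterm $M$. Put $K=M\setminus\{i,j\}$ and $s=|K|\le B-2$. Call $X$ *alive* if $(X\cup K)+i$ and $(X\cup K)+j$ are both faces. The empty set is alive. From an alive $X$, every element of $K\setminus X$ can be added, and doing so keeps $X$ alive.

Call a move *fatal* if it leads from an alive set to one that is not. Suppose adding $y$ is fatal because $(X\cup K)+i+y$ is not a face. Insert the elements of $K+i$ into $X$ one at a time. At some step, the inserted element blocks $y$ over the current set. By Lemma 17, there are at most $(s+1)B$ such $y$. The same holds for $j$, so at most $2(s+1)B$ moves are fatal at any alive set.

While $X$ is alive, we may therefore drive the process by three independent groups of rate-one Poisson clocks:

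- one clock for each element of $K$;
- $\lfloor2(s+1)B\rfloor$ clocks, the $h$-th of which triggers the $h$-th currently fatal move, if there is one;
- separate clocks for all other moves.

Consider the event that, by time $1/B$, every clock in the first group rings and no clock in the second group does. Its probability is at least
$$(1-e^{-1/B})^se^{-2(s+1)}\ge(B+1)^{-(B-2)}e^{-2(B-1)}.$$
On this event the final $X$ is alive and contains $K$, so $i$ blocks $j$ over $X$.

The law of $X$ does not depend on $j$, and $i$ blocks at most $B-1$ variables over any $X$. Summing over $j$ shows that $i$ has degree at most $(B-1)(B+1)^{B-2}e^{2(B-1)}$. Hence
$$\Delta\le\big(e^2(B+1)\big)^{B-1}\le(12B)^B .$$

**Part 2: the lower bound on the margin.** Put $\Lambda=\Delta^3$, $\eta=1/(2\Lambda)$ and $\rho_0=2^{-\Delta-1}\Lambda^{-2}$. For sets of variables $v,D,U$ with $U$ disjoint from $v\cup D$, define
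$$Z(v,D,U)=\sum_{A\subseteq D}\sum_{S\subseteq U}(-\rho_0)^{|A|}\,\mathbf 1\big[(v\triangle A)\cup S\text{ is a face}\big].$$
At the vertex where $t=-\rho_0$ on $D$ and $t=1$ on its complement $U$, we have $P_v(t)=Z(v\setminus U,D,U)$. By Lemma 4, it suffices to prove that for every face $v$,
$$Z(v,D,U)>0\qquad\text{and}\qquad Z(v,D,U)\ge(1-\eta)Z(v,D-i,U)\quad\text{for all }i\in D. \tag{5}$$

We induct on $|D|$, for all $v$ and $U$ at once. If $D=\emptyset$, then $Z\ge1$.

Let $i\in D$. Call two variables *near* if their distance in the interaction graph is at most $3$. Each variable is near at most $\Lambda$ variables, including itself. Group the sets $A\ni i$ by the component $\gamma$ of $i$ in $A$ under nearness. Writing $D_\gamma$ for the elements of $D$ near no element of $\gamma$, we get
$$Z(v,D,U)=Z(v,D-i,U)+\sum_\gamma(-\rho_0)^{|\gamma|}Z(v\triangle\gamma,D_\gamma,U). \tag{6}$$
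We claim that
$$0\le Z(v\triangle\gamma,D_\gamma,U)\le2^{(\Delta-1)|\gamma|}Z(v,D_\gamma,U). \tag{7}$$

Let $U_1$ and $U_2$ be the elements of $U$ within distance $1$ and $2$ of $\gamma$. Put $Y(u)=Z(u,D_\gamma,U\setminus U_2)$. The two values of $Z$ in (7) are
$$\sum_{S\subseteq U_2}Y\big((v\triangle\gamma)\cup S\big)\qquad\text{and}\qquad\sum_{S\subseteq U_2}Y(v\cup S).$$
Every term $Y(u)$ here is nonnegative. If $u$ is a face, this follows by induction. Otherwise $u$ contains a minterm meeting $\gamma\cup S$. That minterm avoids $D_\gamma$, so $Y(u)=0$.

Suppose $u'=(v\triangle\gamma)\cup S$ is a face, and put $u=v\cup(S\setminus U_1)$. Then $u$ is also a face. Indeed, a minterm in $u$ that met $\gamma$ would lie in $v$, and one that avoided $\gamma$ would lie in $u'$.

The faces $u$ and $u'$ differ only on $\gamma\cup U_1$. A minterm meeting this set avoids $D_\gamma\cup(U\setminus U_2)$, which is where the sum defining $Y$ makes changes. It is therefore contained in none of the sets tested in $Y(u)$ or $Y(u')$. All other minterms affect the two sums identically. Hence $Y(u)=Y(u')$. The map $S\mapsto S\setminus U_1$ is at most $2^{|U_1|}$-to-one, and $|U_1|\le(\Delta-1)|\gamma|$. This proves (7).

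The set $D_\gamma$ is obtained from $D-i$ by deleting at most $\Lambda|\gamma|$ elements. Since $(1-\eta)^\Lambda\ge1/2$, induction gives
$$Z(v,D_\gamma,U)\le2^{|\gamma|}Z(v,D-i,U).$$
There are at most $\Lambda^{2(h-1)}$ sets $\gamma$ of size $h$, because each is traced by a walk from $i$ around a spanning tree. The sum in (6) therefore has absolute value at most
$$Z(v,D-i,U)\sum_{h\ge1}\Lambda^{2(h-1)}(2^\Delta\rho_0)^h=\Lambda^{-2}Z(v,D-i,U)\le\eta\,Z(v,D-i,U).$$
This proves (5).

**Part 3: examples.** The constraint $x_1\wedge(x_2\vee\dots\vee x_k)$ has $\Delta=k$ and margin $2^{1-k}$.

For the other extreme, let $w\ge2$. Take variables $a_i^0,a_i^1$ for $i\le w$, and $y_b$ for $b\in\{0,1\}^w$. Let the minterms be the pairs $\{a_i^0,a_i^1\}$ and the sets $\{a_1^{b_1},\dots,a_w^{b_w},y_b\}$. Then $\Delta=2^{w-1}+2w$.

Use the coordinates $p,q,\delta$ of Section A.4, with $p_i^e$ for $a_i^e$ and $p_b$ for $y_b$. Put $N_i=1-p_i^0p_i^1$ and $\beta_i^e=p_i^eq_i^{1-e}/N_i$. Then
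$$\mathtt{FE}_c=(1-\Sigma)\prod_iN_i,\qquad\Sigma=\sum_bp_b\prod_i\beta_i^{b_i}.$$

Let $\delta\le1/w$, and consider a vertex of the part of the box in the closed orthant of a violation. Each coordinate lies in $\{-\delta,1/2,1+\delta\}$, and those equal to $1+\delta$ form a face. In particular, $N_i\ge(1-\delta)/2>0$. Direct substitution gives two cases for each pair.

- If $p_i^e=1+\delta$, then $\beta_i^e=1+O(\delta)$ and $\beta_i^{1-e}=O(\delta)$.
- If neither coordinate equals $1+\delta$, then $|\beta_i^0|+|\beta_i^1|\le2/3+O(\delta)$.

If some pair is of the second kind, then $|\Sigma|\le2/3+O(w\delta)$. Otherwise the pairs select an address $b$. The face condition then forces $|p_b|\le1/2$, so $|\Sigma|\le1/2+O(w\delta)$. In both cases $\mathtt{FE}_c>0$ when $\delta$ is a small enough constant multiple of $1/w$. Hence $\rho(c)=\Omega(1/w)=\Omega(1/\log\Delta)$. ∎

### A.7 Proof of Theorem 14

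**Theorem 14 (restated).** *The expansions of $c_s,c_{s-1},c_{s-2}$ all vanish iff at least $s$ literals equal $-1$.*

*Proof.* Use the notation of Section A.4 with $d=s-1$. The three expansions are $T_d,T_{d-1},T_{d-2}$, where $T_{-1}=0$. If at least $s$ of the $q_i$ vanish, then $z^s$ divides $g$ and all three are zero.

Conversely, suppose all three vanish. Then $A_{d-1}=A_d=0$. Also $\deg g>d$, since $g(1)=1\ne T_d$. So $g^{(d-1)}$ is a nonzero polynomial with a root of multiplicity at least $2$ at $0$.

We use a classical consequence of Rolle's theorem. If a nonconstant polynomial $h$ has only real roots, then so does $h'$, and every root of $h'$ of multiplicity $\nu\ge2$ is a root of $h$ of multiplicity $\nu+1$.

For every real $p$, the polynomial $g$ is a product of real factors of degree at most one. Applying this fact $d-1$ times shows that $0$ is a root of $g$ of multiplicity at least $d+1=s$. Hence at least $s$ of the $q_i$ are zero, and the corresponding literals equal $-1$. ∎

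In Example 15, $g(z)=z^{s-3}(27-27z+4z^3)/4$, so $T_{s-1}=T_{s-2}=0$, as claimed.
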